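# Rule Ensemble Learning using Hierarchical Kernels: Sharp Optimality Conditions and a Nearly Linear Active Set Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies generalized Hierarchical Kernel Learning (HKL), a convex formulation that learns rule ensembles over all conjunctions of $p$ propositions. Jawanpuria, Nath and Ramakrishnan (2011) gave a sufficient condition for optimality, and an algorithm whose cost is cubic in the size of its final active set. We improve both. The condition is made necessary and sufficient. The bound it uses on unexplored conjunctions is extended to a family of bounds with optimal constants, which can be exponentially tighter. Our main result is a randomized algorithm whose cost is nearly linear in $R^*$, the number of nodes that the bound cannot discard *at the optimum*, and polylogarithmic in the accuracy. For rule ensembles on $m$ examples, the expected cost is $\tilde O(m^3pR^*)$ and at most $R^*$ rules are returned. The results allow singular Gram matrices and include the previously excluded case $\rho=1$.

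## 1. Introduction

A rule ensemble predicts with a weighted sum of conjunctions of simple propositions. Such a model is easy to read when its rules are short and few, but there are exponentially many candidate rules. Learners such as SLIPPER (Cohen & Singer, 1999) and RuleFit (Friedman & Popescu, 2008) therefore generate candidates greedily.

HKL (Bach, 2009) optimizes over all candidates, using a regularizer adapted to the lattice of conjunctions. Jawanpuria et al. (2011) generalized this regularizer to a $(1,\rho)$ mixed norm with $\rho\in(1,2]$. Their Theorem 1 certifies a solution computed on an active set by testing the nodes just outside it. Their algorithm costs $O(m^3R^3\log R+m^2R^2p)$ at fixed accuracy, where $R$ is the final size of the active set.

Three difficulties remain. The test can overestimate the value of unexplored rules by a factor exponential in $p$. The size $R$ includes every node admitted on account of an intermediate solution, however poor. Finally, the inner mirror-descent guarantee is polynomial in $1/\epsilon$ and assumes nonsingular Gram matrices, whereas rule kernels have rank at most one.

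Later work extends the same scheme to multiple tasks (Jawanpuria et al., 2015) and compares inner solvers under a common admission rule (Song et al., 2026). Exact proximal algorithms are available for tree-structured groups (Jenatton et al., 2011) and for sums of $\ell_\infty$-norms (Mairal et al., 2011), but neither covers the present regularizer. Pruning rules for $\ell_1$-type problems over patterns appear in Kudo et al. (2004) and Nakagawa et al. (2015).

Section 2 states the problem. Section 3 gives the exact optimality condition and the sharp family of bounds. Section 4 presents the algorithm and our main result, Theorem 4. Section 5 compares the conditions on an example, and Section 6 concludes.

## 2. Rule Ensemble Learning

Let $(\mathbf x_i,y_i)$, $i=1,\dots,m$, be the training data, with both labels $y_i=\pm1$ present. Let $\mathcal V$ be a finite directed acyclic graph. Each node $w$ has a weight $d_w>0$ and a kernel $k_w$ with feature map $\phi_w$. In the *conjunction lattice*, the nodes are the subsets of $\{1,\dots,p\}$, and the descendants of a node are its supersets. For *rule kernels*, $\phi_w\in\{0,1\}$ is the conjunction of the propositions in $w$.

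We write $D(v)$ and $A(v)$ for the descendants and ancestors of $v$, both including $v$. A set $\mathcal W$ is *hull-closed* if it contains the ancestors of all its nodes. The *sources* of $\mathcal W^c$ are its nodes whose proper ancestors all lie in $\mathcal W$.

Fix $\rho\in[1,2]$, with conjugate exponent $q$. For $U\subseteq\mathcal V$ and $u\in\mathbb R^U$, put
$$\Omega_U(u)=\sum_{v\in U}d_v\|u_{D(v)\cap U}\|_\rho ,$$
and let $\Omega(\mathbf f)=\Omega_{\mathcal V}\big((\|f_w\|)_w\big)$. Generalized HKL minimizes
$$P(\mathbf f,b)=\tfrac12\Omega(\mathbf f)^2+C\sum_i\Big(1-y_i\Big(\sum_w\langle f_w,\phi_w(\mathbf x_i)\rangle-b\Big)\Big)_+ .$$

Let $S=\{\alpha\in[0,C]^m:\mathbf y^\top\alpha=0\}$, and let $\mathbf K_w$ have entries $y_iy_jk_w(\mathbf x_i,\mathbf x_j)$. Define
$$G_w(\alpha)=\sum_i\alpha_iy_i\phi_w(\mathbf x_i),\qquad g_w(\alpha)=\|G_w(\alpha)\|=(\alpha^\top\mathbf K_w\alpha)^{1/2}.$$
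Let $N_U(\alpha)=\Omega_U^*\big((g_w(\alpha))_{w\in U}\big)$, where the star denotes the dual norm, and let $N=N_{\mathcal V}$. Writing each hinge as a maximum over $\alpha_i\in[0,C]$ and exchanging minimum and maximum gives
$$\mathrm{OPT}=\min P=\max_{\alpha\in S}\Psi(\alpha),\qquad \Psi(\alpha)=\mathbf 1^\top\alpha-\tfrac12N(\alpha)^2 .$$

## 3. Optimality Conditions for Generalized HKL

Call a family of functions $(h_t)_{t\in\mathcal V}$ a *tail bound* if $h_t\ge N_{D(t)}$ on $S$ for every $t$. The nodes that it cannot discard at level $\tau$ form the hull-closed set
$$E(\alpha,\tau)=\{w:\ h_t(\alpha)>\tau\text{ for all }t\in A(w)\}.$$

**Theorem 1.** *For every hull-closed $\mathcal W$,*
$$N_{\mathcal W}\le N\le\max\Big\{N_{\mathcal W},\ \max_{t\in sources(\mathcal W^c)}N_{D(t)}\Big\}.\tag{1}$$
*Given any $(\mathbf f,b)$ and $\alpha\in S$, put $\tau^2=2(\epsilon+\mathbf 1^\top\alpha-P(\mathbf f,b))$. The duality gap $P(\mathbf f,b)-\Psi(\alpha)$ is at most $\epsilon$ if and only if this quantity is nonnegative and its square root $\tau$ satisfies $N_{E(\alpha,\tau)}(\alpha)\le\tau$.*

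*Proof.* The norms $\Omega_{\mathcal V}$ and $\Omega_{\mathcal W}$ agree on vectors supported in $\mathcal W$, so $N_{\mathcal W}\le N$.

List the sources as $t_1,t_2,\dots$. The sets $U_j=D(t_j)\setminus\bigcup_{i<j}D(t_i)$ partition $\mathcal W^c$. A node $v\in D(t_j)\setminus U_j$ lies in an earlier $D(t_i)$, so $D(v)\cap U_j=\emptyset$. For $u\ge0$, apply the definition of $N_{D(t_j)}$ to $u$ with its entries outside $U_j$ set to zero. Summing over $j$ and adding the contribution of $\mathcal W$ gives
$$\langle g,u\rangle\le N_{\mathcal W}\sum_{v\in\mathcal W}d_v\|u_{D(v)}\|_\rho+\sum_jN_{D(t_j)}\sum_{v\in U_j}d_v\|u_{D(v)}\|_\rho .\tag{2}$$
This proves (1).

The gap is at most $\epsilon$ exactly when $N(\alpha)^2\le\tau^2$. Every source $t$ of $E(\alpha,\tau)^c$ has $N_{D(t)}(\alpha)\le h_t(\alpha)\le\tau$, so (1) gives the equivalence. □

The argument refines those of Bach (2009) and Jawanpuria et al. (2011). To recover their condition, let $\delta_w=\sum_{v\in A(w)\cap D(t)}d_v$. Hölder's inequality gives
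$$\sum_{w\in D(t)}g_wu_w=\sum_{v\in D(t)}d_v\sum_{w\in D(v)}\frac{g_w}{\delta_w}u_w\le\big\|(g_w/\delta_w)_{w\in D(t)}\big\|_q\,\Omega_{D(t)}(u).$$
Thus $\|(g_w/\delta_w)_w\|_q$ is a tail bound. Its square is the quantity $\|\beta_t\|_{\bar\rho}$ in Theorem 1 of Jawanpuria et al. (2011). Their algorithm replaces the exponent $q$ by $2$ in order to compute it.

We now show that the exponent can instead be *raised*, and we determine the exact price. For $r\in[2,\infty)$ with conjugate $s$, let $c_r$ be the largest $c$ such that
$$\|(x,cy)\|_s\le\|(x,y)\|_\rho+ay\qquad\text{for all }x,y\ge0.\tag{3}$$
Explicitly, $c_r^s=\inf_{x\ge0}\big[((1+x^\rho)^{1/\rho}+a)^s-x^s\big]$.

**Theorem 2.** *On the conjunction lattice with $d_v=a^{|v|}$, $a>0$, the functions*
$$h_t^{(r)}(\alpha)=a^{-|t|}\Big(\sum_{w\supseteq t}\big(g_w(\alpha)/c_r^{\,|w|-|t|}\big)^r\Big)^{1/r}$$
*form a convex tail bound. Moreover:*

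1. *We have $a\le c_r\le1+a$, and $c_r=1+a$ when $r\le q$.*
2. *If $c_r$ is replaced by any larger constant, the bound fails by a factor exponential in $p$ for some product kernels $k_w=\prod_{j\in w}k_j$.*
3. *For product kernels and fixed even $r$, $h_t^{(r)}(\alpha)$ can be computed in $O(m^rp)$ operations.*

*Proof.* We tensorize the two-point inequality (3), as in proofs of hypercontractivity (Bonami, 1970). Let $\Omega_n$ be the norm of the full lattice on $n$ propositions, so that $\Omega_{D(t)}=a^{|t|}\Omega_{p-|t|}$.

Split $u$ into $u^0=(u_w)_{w\not\ni n}$ and $u^1=(u_{w\cup\{n\}})_{w\not\ni n}$. Put $\nu_v^i=\|u^i_{D(v)}\|_\rho$ in the lattice on $n-1$ propositions. By the triangle inequality and (3),
$$\begin{aligned}\Omega_n(u)&=\sum_{v\not\ni n}a^{|v|}\big(\|(\nu^0_v,\nu^1_v)\|_\rho+a\nu^1_v\big)\\&\ge\big\|\big(\Omega_{n-1}(u^0),\Omega_{n-1}(u^1)\big)\big\|_\rho+a\,\Omega_{n-1}(u^1)\\&\ge\big\|\big(\Omega_{n-1}(u^0),c_r\Omega_{n-1}(u^1)\big)\big\|_s .\end{aligned}\tag{4}$$
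Induction gives $\Omega_n(u)\ge\|(c_r^{|w|}u_w)_w\|_s$, and Hölder's inequality then gives $N_{D(t)}\le h_t^{(r)}$. Convexity holds because each $g_w$ is a seminorm.

For part 1, (3) holds with $c=a$ because $\|(x,ay)\|_s\le x+ay$. Taking $x=0$ shows $c_r\le1+a$. If $r\le q$, then $s\ge\rho$, and
$$\|(x,(1+a)y)\|_s\le\|(x,(1+a)y)\|_\rho\le\|(x,y)\|_\rho+ay.$$

For part 2, let $c>c_r$. Choose $x>0$ with $\omega:=\|(x,1)\|_\rho+a<\|(x,c)\|_s$. Choose $\theta>0$ giving equality in Hölder's inequality, so that $x+\theta=\|(x,c)\|_s\|(1,\theta/c)\|_r$.

Take two oppositely labelled examples, with all $p$ scalar features equal to $\theta$ on the first and to $0$ on the second. With $C=1$ and $\alpha=(1,1)$, we have $g_w=\theta^{|w|}$ for $w\neq\emptyset$. Let $|t|=1$ and $u_w=x^{p-|w|}$ on $D(t)$. The first inequality in (4) is then an equality at every level, so
$$N_{D(t)}\ge\frac\theta a\Big(\frac{x+\theta}{\omega}\Big)^{p-1}.$$
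The proposed bound equals $(\theta/a)\|(1,\theta/c)\|_r^{p-1}$, which is smaller than the right side by the factor $(\|(x,c)\|_s/\omega)^{p-1}$.

For part 3, expand $g_w^r=(\alpha^\top\mathbf K_w\alpha)^{r/2}$ into $m^r$ terms. Each is a coefficient independent of $w$ times $\prod_{j\in w}z_j$, where $z_j$ is a product of $r/2$ values of $k_j$. The weighted sum of this product over $w\supseteq t$ is $\prod_{j\in t}z_j\prod_{j\notin t}(1+c_r^{-r}z_j)$. □

The earlier conditions are the cases $r=q$ and $r=2$. A pointwise minimum of tail bounds is a tail bound, so Theorem 1 may use the best available bound at each node. In particular, it certifies everything the earlier conditions do.

For rule kernels with weights that do not decrease along edges, there is also the *support bound*, adapted from Kudo et al. (2004):
$$h_t(\alpha)=\frac1{d_t}\max_{y=\pm1}\sum_{i:\,y_i=y}\alpha_i\phi_t(\mathbf x_i).\tag{5}$$
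It is a tail bound because $g_w/d_w\le h_t$ for $w\in D(t)$, while $\Omega_{D(t)}(u)\ge\sum_wd_w|u_w|$. It is convex. It is also *monotone*, meaning that $h_w\le h_t$ for $w\in D(t)$.

## 4. Active Set Algorithm for Generalized HKL

This section presents our main contribution. We work on the conjunction lattice, with arbitrary kernels and any convex tail bound. Let $T\ge m$ bound the cost of computing $h_t(\alpha)$, a subgradient of $h_t$, and $\mathbf K_t\alpha$ at a visited node.

Let $\Lambda\ge2$ be a known upper bound on $m$, $C$, $1/C$, all $k_w(\mathbf x_i,\mathbf x_i)$, and all values of $g_w$ and $h_t$ on $S$. We assume $1\le d_v\le\Lambda^{|v|+1}$. Then $\Omega_U\ge\|\cdot\|_1$ and $N\le\Lambda$ on $S$. Costs count real arithmetic operations, including powers. The notation $\tilde O$ hides factors polylogarithmic in the sizes involved, in $\Lambda$, and in the inverse accuracy.

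Two questions arise. Can the exact condition $N_E(\alpha)\le\tau$ be tested quickly? And what should be done at a poor iterate, where $E(\alpha,\tau)$ may be enormous? We answer them in turn, using three published tools. Call a quadratic form *graphic* if it is a nonnegative combination of terms $(\xi_i-\xi_j)^2$ and $\xi_i^2$.

- **(F1) Box-constrained minimization** (Cohen et al., 2017, Definition 3.3 and Theorem 5.11, rescaled). Let $\Phi$ be a linear function plus a graphic form in $n$ variables. In time nearly linear in its number of terms, one can find $\xi$ with $\|\xi\|_\infty\le\frac12$ and $\Phi(\xi)\le\frac12\min\{\Phi(\xi'):\|\xi'\|_\infty\le\frac1{2\chi}\}$, where $1\le\chi=O(\log n)$.
- **(F2) Resistance embedding** (Spielman & Srivastava, 2011, Theorem 2). Let $M$ be the matrix of a positive definite graphic form, viewed as a graph with one grounded vertex. One can find points $\psi_i$ of logarithmic dimension such that every $\|\psi_i-\psi_j\|_2^2$ is within a factor 2 of $(\mathbf 1_i-\mathbf 1_j)^\top M^{-1}(\mathbf 1_i-\mathbf 1_j)$. The time is nearly linear in the number of terms and logarithmic in the ratio of their weights.
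- **(F3) Cutting planes** (Jiang et al., 2020, Theorems 1.1 and C.1). Suppose each query in $\mathbb R^n$ is answered by a half-space whose interior excludes it. Starting from a box of radius $\varrho$, after $O(n\log(n\varrho/\delta))$ queries and $\tilde O(n^3)$ further operations, the intersection of the box and the answers contains no ball of radius $\delta$. The method also minimizes a convex function on a box, to within a fraction $\delta$ of its range, using $\tilde O(n)$ subgradients and $\tilde O(n^3)$ operations.

These routines succeed with high probability, and reducing their failure probability costs only logarithmic factors.

### Testing the exact condition

A hull-closed set of $n$ nodes can have $n^{\log_23}$ ancestor–descendant pairs. The following test never lists them.

**Theorem 3.** *Let $\mathcal W$ be hull-closed with $n$ nodes, let $g\in\mathbb R^{\mathcal W}$ be nonnegative, and let $\eta\in(0,1)$. Put $\kappa=\max\{\sum_{v\in\mathcal W}d_v,\|g\|_\infty\}$. In expected time $n\,\mathrm{polylog}(n\kappa/\eta)$, one can either find $u\ge0$ with $\langle g,u\rangle>\Omega_{\mathcal W}(u)$ or certify that $\Omega^*_{\mathcal W}(g)\le1+\eta$.*

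*Proof.* Write $\Omega=\Omega_{\mathcal W}$, and take all descendants within $\mathcal W$.

*Step 1: sums over the lattice.* We use the trimmed zeta transform (Björklund et al., 2010). Every $w=\{j_1<\dots<j_l\}\in\mathcal W$ has $l\le\log_2n$. Let $A_i(w)$ consist of the subsets of $w$ containing $j_{i+1},\dots,j_l$. Then $A_0(w)=\{w\}$, $A_l(w)=A(w)$, and
$$A_i(w)=A_{i-1}(w)\sqcup A_{i-1}(w\setminus\{j_i\}).\tag{6}$$
This recursion computes all ancestor sums of a vector with $O(n\log n)$ additions. Its transpose computes all descendant sums.

If $\rho=1$, then $\Omega$ is a weighted $\ell_1$-norm whose weights are ancestor sums, and the theorem follows. Assume from now on that $\rho>1$.

*Step 2: a barrier path.* For $u>0$, put $\nu_v=\|u_{D(v)}\|_\rho$. Then
$$\partial_w\Omega(u)=u_w^{\rho-1}\sum_{v\in A(w)}d_v\nu_v^{1-\rho}\in[0,\kappa],$$
and Step 1 computes this gradient in $\tilde O(n)$ time. Define
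$$F_\mu(u)=\Omega(u)-\langle g,u\rangle+\tfrac12\|u\|_2^2-\mu\sum_w\log u_w,\qquad \sigma_w(u)=u_w(\partial_w\Omega(u)-g_w+u_w).$$
Thus $u_w\partial_wF_\mu=\sigma_w-\mu$. Call $u$ *$\mu$-centred* if $|\sigma_w-\mu|\le\mu/2$ for all $w$. The point $2\kappa\mathbf 1$ is $4\kappa^2$-centred.

It suffices to find a $\mu$-centred point with $\mu\le\eta^2/(2n)$. At such a point,
$$\Omega(u)-\langle g,u\rangle+\|u\|_2^2=\sum_w\sigma_w\le\eta^2.$$
So either $\langle g,u\rangle>\Omega(u)$ or $\|u\|_2\le\eta$. In the second case, $\sigma>0$ gives $0\le g\le\nabla\Omega(u)+u$, whence $\Omega^*(g)\le1+\|u\|_\infty\le1+\eta$.

We halve $\mu$ in $O(\log(n\kappa/\eta))$ stages. A stage starts from a $2\mu$-centred point $u^0$ and finds a $\mu$-centred one. Write $F=F_\mu$.

*Step 3: clipping.* Since $\mu\le\sigma_w(u^0)\le3\mu$ and $\nabla\Omega$ is invariant under scaling, we have $\nabla F(u^0)\ge0$ and $\nabla F(u^0/3)\le0$.

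The mixed second derivatives of $F$ are nonpositive. Hence $F(u\wedge u')+F(u\vee u')\le F(u)+F(u')$, where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. Convexity gives $F(u\vee u^0)\ge F(u^0)$, so $F(u\wedge u^0)\le F(u)$. In the same way, $F(u\vee\frac13u^0)\le F(u)$.

Thus clipping to the box $[u^0/3,u^0]$ never increases $F$, and the unique minimizer $u^*$ lies in this box. We clip after every move. In particular, $u\le2\kappa\mathbf 1$ throughout.

*Step 4: a quadratic model.* Put $\omega_{vw}=(\rho-1)d_v\nu_v^{1-\rho}u_w^\rho$, and define the graphic form
$$L_u(z,\zeta)=\sum_w\sum_{v\in A(w)}\omega_{vw}(z_w-\zeta_v)^2+\sum_w(u_w^2+\mu)z_w^2 .$$
Let $H_u(z)=\min_\zeta L_u(z,\zeta)$ and $\ell(z)=\sum_w(\sigma_w-\mu)z_w$. The minimizing $\zeta_v$ is the mean of $z$ under the probabilities $u_w^\rho/\nu_v^\rho$ on $D(v)$. So $v$ contributes $(\rho-1)d_v\nu_v\operatorname{Var}z$ to $H_u$. We claim that, for $\|z\|_\infty\le\frac12$,
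$$\tfrac13H_u(z)\le F\big(u\circ(1+z)\big)-F(u)-\ell(z)\le H_u(z),\tag{7}$$
where $\circ$ is the coordinatewise product.

The contribution of $v$ to the middle expression is $d_v\nu_v(Y-X)$, with $X=\mathbb E(1+z)$ and $Y=(\mathbb E(1+z)^\rho)^{1/\rho}$. Taylor's theorem and the mean value theorem give
$$\rho\,\beta^{\rho-1}(Y-X)=Y^\rho-X^\rho=\tfrac12\rho(\rho-1)\,\mathbb E\big[\beta_w^{\rho-2}(z_w-\mathbb Ez)^2\big]$$
for some $\beta,\beta_w\in[\frac12,\frac32]$. Since $\beta^{1-\rho}\beta_w^{\rho-2}\in[\frac23,2]$, the difference $Y-X$ lies between $\frac13(\rho-1)\operatorname{Var}z$ and $(\rho-1)\operatorname{Var}z$. The remaining contributions are $\frac12u_w^2z_w^2$ and $\mu(z_w-\log(1+z_w))\in[\frac13\mu z_w^2,\mu z_w^2]$. This proves (7).

*Step 5: descent.* This step follows the box-constrained Newton method of Cohen et al. (2017). Suppose we have a graphic form $M$ with $\tilde O(n)$ terms and $\frac12L_{u^0}\preceq M\preceq2L_{u^0}$. Within the box, each coefficient of $L_u$ is between $\frac19$ and $3$ times its value at $u^0$. Hence $M/18\preceq L_u\preceq18M$.

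Apply (F1) to $\Phi(z,\zeta)=\ell(z)+18M(z,\zeta)$, move to $u\circ(1+z)$, and clip. By (7), the change in $F$ is at most the returned value of $\Phi$.

Let $\Delta=F(u)-F(u^*)$. Take $z_w=(u^*_w/u_w-1)/4$, and let $\xi$ be $z$ together with its minimizing $\zeta$. Then $\|\xi\|_\infty\le\frac12$. Convexity and (7) give $\ell(z)+M(\xi)/54\le-\Delta/4$. With $\theta=1/(972\chi)$, it follows that $\Phi(\theta\xi)\le-\theta\Delta/4$. Each move therefore multiplies $\Delta$ by at most $1-\theta/8$.

Initially, $\Delta\le\langle\nabla F(u^0),u^0\rangle\le2n\mu$. If $u$ is not centred, then $|\sigma_w-\mu|>\mu/2$ for some $w$. Also,
$$H_u(\mathbf 1_w)\le u_w\partial_w\Omega+u_w^2+\mu\le10\kappa^2.$$
Applying (7) with $z=\pm\frac{\mu}{40\kappa^2}\mathbf 1_w$ shows that $\Delta\ge\mu^2/(160\kappa^2)$. So the stage ends after $O(\chi\log(n\kappa/\eta))$ moves.

*Step 6: constructing $M$.* As in iterative row sampling (Li et al., 2013), we refine a coarse approximation. At the start of each stage we have a sparse graphic form within a constant factor of $L=L_{u^0}$. After the first stage, the previous $M$ is such a form. In the first stage, the diagonal of $L$ is within a factor 2 of $L$. This follows from $\sum_v\omega_{vw}\le2\kappa^2$, $u_w^2+\mu=6\kappa^2$, and
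$$\tfrac12\zeta_v^2-z_w^2\le(z_w-\zeta_v)^2\le2z_w^2+2\zeta_v^2.$$

Apply (F2) to this form, obtaining points $\psi_w$ for the variables $z_w$ and $\psi'_v$ for the variables $\zeta_v$. The numbers $\omega_{vw}\|\psi_w-\psi'_v\|_2^2$ are within a constant factor of the leverage scores of the corresponding terms of $L$. These scores sum to at most $2n$.

Draw $\tilde O(n)$ terms independently in proportion to these numbers, reweight them to be unbiased, and retain all the terms $(u_w^2+\mu)z_w^2$. By the matrix Chernoff bound, as in Spielman & Srivastava (2011), the result is a suitable $M$ with high probability.

To draw the terms, use (6) to store, for each set $A_i(w)$, the sum of $d_v\nu_v^{1-\rho}(1,\psi'_v,\|\psi'_v\|_2^2)$ over its members $v$. For any fixed node $w_0$, expanding the square then gives the total of $d_v\nu_v^{1-\rho}\|\psi_{w_0}-\psi'_v\|_2^2$ over any such set in $\tilde O(1)$ time. First draw $w_0$ from its marginal distribution. Then descend (6) from $A(w_0)$, choosing each part in proportion to its total. After $\tilde O(n)$ preprocessing, each draw costs $\tilde O(1)$.

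Finally, restart if a stage exceeds its budget. The conclusion depends only on centredness, which is checked directly, so randomness affects only the running time. □

### Handling poor iterates

If $E(\alpha,\tau)$ is very large, most of its nodes must pass the test at the optimum. A random one then gives a cut that probably retains the optimum, so the exploration can stop early. This use of sampling is in the spirit of Clarkson (1995).

We search over $Z=S\times[0,2\Lambda]$, inside the $m$-dimensional space $\{(\alpha,\tau):\mathbf y^\top\alpha=0\}$, with the concave objective $J(\alpha,\tau)=\mathbf 1^\top\alpha-\tau^2/2$.

**Algorithm 1.** Given $\epsilon\in(0,1]$, do the following for $\hat R=1,2,4,\dots$

1. Set $\gamma=\epsilon^2/(4\hat R\Lambda^3)$ and $\eta=\gamma\epsilon/(56\Lambda^3)$. Let $Q=\tilde O(m)$ be the query bound in (F3) for a box containing $Z$ and $\delta=\eta/(2\Lambda^2)$. Set $B=10Q\hat R$.
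2. Run (F3). Answer each query $(\alpha,\tau)$ with the first applicable cut below, in the variables $(\alpha',\tau')$.
   - *Domain cut.* If the query is outside $Z$, return a violated constraint of $Z$.
   - *Sampled cut.* Explore $E=E(\alpha,\tau)$ level by level. If $B$ nodes are found, stop and choose one of them, $t$, uniformly. Return the linearization at $\alpha$ of $h_t(\alpha')\le\tau'$.
   - *Primal cut.* Apply Theorem 3 on $E$ to $g(\alpha)/(\tau+\eta)$, with accuracy $\eta/(3\Lambda)$. If it returns $u$, set $f_w=u_wG_w(\alpha)/(g_w(\alpha)\Omega_E(u))$ for $w\in E$ with $g_w(\alpha)>0$, and $f_w=0$ elsewhere. Let $e_i=y_i\sum_w\langle f_w,\phi_w(\mathbf x_i)\rangle$. Store $(\mathbf f,e)$ and return $e^\top\alpha'\le\tau'$.
   - *Objective cut.* Otherwise, including when $E$ is empty, record $\alpha$ with the value $\mathbf 1^\top\alpha-(\tau+2\eta)^2/2$. Return $\langle\nabla J(\alpha,\tau),(\alpha'-\alpha,\tau'-\tau)\rangle\ge0$.
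3. With the stored pairs $(\mathbf f^j,e^j)$, solve the following problem to accuracy $\gamma/2$:
$$\min_{\lambda\ge0,\ b}\ \tfrac12\Big(\sum_j\lambda_j\Big)^2+C\sum_i\Big(1-\sum_j\lambda_je^j_i+y_ib\Big)_+ .\tag{8}$$
   Let $\hat P$ be the value obtained, $\mathbf f=\sum_j\lambda_j\mathbf f^j$, and $\hat\Psi$ the best recorded value ($-\infty$ if there is none).
4. Delete every $f_w$ with $\|f_w\|\le\gamma/\epsilon$. If $\hat P-\hat\Psi\le\gamma$ and the deleted norms sum to at most $\epsilon/(2\Lambda^3)$, output $(\mathbf f,b)$ and the best recorded $\alpha$, and stop.

**Theorem 4.** *Let $\alpha^*$ be any maximizer of $\Psi$ on $S$, let $\tau^*=N(\alpha^*)$, and put*
$$R^*=\big|\{t\in\mathcal V:\ h_t(\alpha^*)>\tau^*-\epsilon\}\big| .$$
*For every fixed $\rho\in[1,2]$, Algorithm 1 stops in expected time $\tilde O(m^2pT\,R^*)$. Its output always has duality gap at most $\epsilon$. The returned $\mathbf f$ is supported in $\mathcal W^*=E(\alpha^*,\tau^*-\epsilon)$, which has at most $R^*$ nodes.*

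*Proof. The output is correct.* A stored pair has $\Omega(\mathbf f^j)\le1$, so $(e^j)^\top\alpha'\le N(\alpha')$ for every $\alpha'$. At its own query, $(e^j)^\top\alpha=\langle g,u\rangle/\Omega_E(u)>\tau$. The triangle inequality gives $P(\mathbf f,b)\le\hat P$ before deletion.

At a recorded query, $N_E(\alpha)\le(\tau+\eta)(1+\frac\eta{3\Lambda})\le\tau+2\eta$. By (1), $N(\alpha)\le\tau+2\eta$, so the recorded value is at most $\Psi(\alpha)$.

Deletion does not increase $\Omega$. It increases the loss term by at most $Cm\sqrt\Lambda\cdot\epsilon/(2\Lambda^3)\le\epsilon/2$. The final gap is thus at most $\gamma+\epsilon/2\le\epsilon$.

*The output is sparse.* Let $u_w=\|f_w\|$ before deletion. Applying (2) to $\mathcal W^*$ at $\alpha^*$, and using $d_v\ge1$, gives
$$\langle g(\alpha^*),u\rangle\le\tau^*\Omega(\mathbf f)-\epsilon\sum_{w\notin\mathcal W^*}u_w .$$
Consequently,
$$P(\mathbf f,b)\ge\tfrac12\Omega(\mathbf f)^2+\mathbf 1^\top\alpha^*-\langle g(\alpha^*),u\rangle\ge\mathrm{OPT}+\epsilon\sum_{w\notin\mathcal W^*}u_w .$$
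If $\hat P-\hat\Psi\le\gamma$, the last sum is at most $\gamma/\epsilon$, and all its terms are deleted. If also $\hat R\ge R^*$, the deleted norms sum to at most $(R^*+1)\gamma/\epsilon\le\epsilon/(2\Lambda^3)$, so the algorithm stops.

*A round with $\hat R\ge R^*$ is likely to stop.* Given the past, a sampled node has $h_t(\alpha^*)>\tau^*-\epsilon$ with probability at most $R^*/B\le1/(10Q)$. So, with probability at least $7/10$, no sampled node has this property and both uses of (F3) succeed. Assume this event.

Let $P_0\ge\mathrm{OPT}$ be the minimum of (8). By the duality argument of Section 2, $P_0$ is the maximum of $J$ over $Z$ subject to the primal cuts. Let $\bar z$ attain this maximum. It may violate sampled cuts, so we consider instead
$$z_1=(\alpha_1,\tau_1)=(1-\theta)(\alpha^*,\tau^*)+\theta\bar z,\qquad\theta=\epsilon/(2\Lambda).$$
This point satisfies the domain and primal cuts. For every sampled $t$, convexity gives
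$$h_t(\alpha_1)-\tau_1\le-(1-\theta)\epsilon+\theta\Lambda\le0,$$
so it satisfies the sampled cuts too. Concavity gives $J(z_1)\ge\mathrm{OPT}+\theta(P_0-\mathrm{OPT})$.

Let $m_{\pm1}$ be the class sizes. Let $\mathcal B$ be the ball of radius $1/(2\Lambda^2)$ centred at $\alpha_i=C/(2m_{y_i})$, $\tau=3\Lambda/2$. It lies in $Z$ and has $\tau\ge\Lambda$ throughout, so it satisfies all domain, primal and sampled cuts. The same is therefore true of $(1-\eta)z_1+\eta\mathcal B$, a ball of radius $\delta$. Since $J$ varies by at most $3\Lambda^2$ on $Z$, we have $J\ge J(z_1)-3\eta\Lambda^2$ on this ball.

By (F3), some objective cut excludes a point of this ball. By concavity, the query that produced the cut has at least as large a value of $J$. Its recorded value is smaller by $2\eta\tau+2\eta^2\le4\eta\Lambda^2$. Hence
$$\mathrm{OPT}\ge\hat\Psi\ge\mathrm{OPT}+\theta(P_0-\mathrm{OPT})-7\eta\Lambda^2 .$$
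It follows that $P_0-\mathrm{OPT}\le7\eta\Lambda^2/\theta$ and $\mathrm{OPT}-\hat\Psi\le7\eta\Lambda^2$. So $P_0-\hat\Psi\le14\eta\Lambda^2/\theta=\gamma/2$, and $\hat P-\hat\Psi\le\gamma$.

*The cost.* A query examines at most $1+pB$ nodes, each of size at most $1+\log_2B$. Together with Theorem 3, this costs $\tilde O(pBT)$.

Problem (8) has at most $Q+1$ variables, and $|e^j_i|\le\Lambda$. It has a minimizer with $\sum_j\lambda_j\le\sqrt{2Cm}\le2\Lambda$ and $|b|\le1+2\Lambda^2$. So (F3) solves it in $\tilde O(m^3)$ time. Representing each $f_w$ by its $m$ expansion coefficients, we form and prune $\mathbf f$ in $\tilde O(QBT)$ time.

A round thus costs $\tilde O(m^2pT\hat R)$. Note that $R^*\ge1$, since $h_\emptyset\ge N$. Once $\hat R\ge R^*$, each round fails with probability at most $3/10$, while the cost doubles up to polylogarithmic factors. Summing over the rounds proves the bound. □

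We now compare complexities. For rule kernels with the support bound (5), $T=\tilde O(m)$, and the total cost is
$$\tilde O(m^3p\,R^*).$$
For this or any other monotone bound, $R^*=|\mathcal W^*|$. This is the size of the *smallest* hull-closed set whose complement is discarded at $\alpha^*$ with margin $\epsilon$. The margin enters the cost only through $R^*$ and logarithmic factors. With the test used by Jawanpuria et al. (2011), and their accounting $T=O(m^2)$, the cost is $\tilde O(m^4pR^*)$.

Two qualifications apply to the bounds $h^{(r)}$. Their values can be exponential in $p$, in which case the hidden powers of $\log\Lambda$ contribute powers of $p$. Also, they need not be monotone, so $R^*$ can exceed the final size $R$ of the earlier algorithm's active set.

The earlier bound improves even in terms of $R$. Run steps 2 and 3 on a fixed hull-closed $\mathcal W$, with $E=\mathcal W$ and no sampled cuts. The same proof shows that this solves the problem restricted to $\mathcal W$ in $\tilde O(m^3|\mathcal W|)$ time, and here $\Lambda$ need not bound $h_t$. Using it as the inner solver reduces $O(m^3R^3\log R+m^2R^2p)$ to $\tilde O(m^3R^2+m^2R^2p)$, with polylogarithmic dependence on $1/\epsilon$.

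## 5. An Illustration

Take $p=2n$ propositions and two examples with opposite labels. The first example satisfies exactly one half of the propositions, and the second exactly the other half. Let $d_v=2^{|v|}$, $C=1$, $\rho>1$ and $\epsilon\le1/12$.

Feasible dual points have $\alpha_1=\alpha_2$. We have $g_w=\alpha_1$ for nonempty $w$ inside one half, and $g_w=0$ otherwise. A single proposition gives $N\ge\alpha_1/3$, while $\Omega_{\mathcal V}(u)\ge\sum_w2^{|w|}|u_w|$ gives $N\le\alpha_1/2$. Every restricted problem therefore has dual solution $\alpha=(1,1)$, and the threshold $\tau$ at its optimum is below $1$.

For nonempty $t$ inside one half, $N_{D(t)}=2^{-|t|}$. The unit vector at $t$ gives the lower bound, and (5) gives the upper bound. In comparison,
$$h_t^{(r)}=2^{-|t|}\,(1+c_r^{-r})^{(n-|t|)/r}.$$
For $r=q$ and for $r=2$, this exceeds $1$ whenever $|t|$ is at most a suitable constant fraction of $n$. Both earlier conditions thus require an active set of size $2^{\Omega(p)}$.

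Since $c_r\ge2$, Theorem 2 reduces the overestimate to at most $\exp(n2^{-r}/r)$. For $\rho=2$, numerical evaluation gives $c_4\approx2.898$, so the overestimate per remaining proposition falls from about $1.054$ at $r=2$ to about $1.0035$ at $r=4$. With the support bound, only nodes with $|t|\le1$ can exceed $\tau^*-\epsilon\ge1/4$. Hence $R^*\le p+1$, and Algorithm 1 takes $\tilde O(p^2)$ time.

## 6. Conclusions

We gave an exact optimality condition for generalized HKL and found the optimal constants in a family of bounds on unexplored conjunctions. We also showed that the formulation can be solved to high accuracy in time nearly linear in the number of nodes that survive the chosen bound at the optimum. That number can still be exponential on hard instances. The guarantees are asymptotic and assume exact arithmetic, and we have not evaluated the algorithm empirically.
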